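# Long Records Convexify Causally Regularized PARAFAC2

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal causal networks among latent phenotypes can be learned from irregular tensors by adding a dynamic Bayesian network penalty to a PARAFAC2 decomposition. The resulting alternating scheme repeatedly fits patient trajectories under a nonconvex constraint. Existing theory reaches only a stationary point of this step, although the analysis of the outer loop assumes a unique global minimizer. We ask whether the step can be solved globally, and how the answer depends on the number of phenotypes $R$ and the number of visits $I$. First, we show that every local minimizer is globally optimal up to two errors: one of relative order $(R/I)^2$, and one carried by the final visits. A semidefinite program with explicit rounding gives a corresponding guarantee, and zero padding the records removes the second error. We then prove that reducing either error by a sufficiently large constant factor is NP-hard. Finally, we show that a small amount of measurement noise eliminates all spurious local minimizers, simultaneously for every causal network. For padded records, the required noise-to-signal ratio is of order $(R/I)^{3/2}$, and this order is sharp up to logarithmic factors.

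## 1 Introduction

Electronic health records (EHRs) form an irregular tensor, with one matrix per patient and one row per visit. The PARAFAC2 model [1, 2] factors the $k$-th matrix as $U_kS_kV^\top$. The columns of $V$ are phenotypes, the diagonal matrix $S_k$ weights them, and $U_k$ contains their trajectories. The model requires the cross product $U_k^\top U_k$ to be the same for all patients.

Chen, Zhao, Reisi Gahrooei and Yue [3] introduced `CaRTeD`, which learns this decomposition together with a dynamic Bayesian network (DBN) on the trajectories. Their method alternates between blocks of variables. Among the tensor blocks, only the one for $\{U_k\}$ is nonconvex, and we call it the *trajectory block*. Their main theorem concerns convergence of ADMM to a stationary point of this block. Their conclusion about the whole algorithm assumes more, namely that each block has a unique minimizer and is solved exactly.

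*Can the trajectory block be solved globally, and does a longer record make it harder or easier?* A longer record adds variables. However, the DBN applies the same mechanism at every visit, and the PARAFAC2 constraint sees only a sum over visits. We show that this shared time invariance makes the problem nearly convex, and we determine the rate.

**Research Gaps and Our Contributions.** To our knowledge, no global guarantee or hardness result is available for the trajectory block once the network has a lagged edge. Our contributions are as follows.

- **Approximate convexity.** For arbitrary data and networks, every local minimizer is optimal up to a term of order $(R/I)^2$ and an end-of-record term. One semidefinite program (SDP) gives a guarantee with the same two terms (Theorem 1).
- **Matching hardness.** Unless P = NP, neither term can be improved by more than a constant factor. For the first term, this holds even when every phenotype depends only on its own previous value (Theorem 2).
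- **Exactness under noise.** Above a noise level that vanishes as the records grow, the block has exactly one local minimizer (Theorem 3). The statement is uniform over networks, so it also covers networks estimated from the same data.
- **Sharp noise levels.** The noise level is optimal up to a constant for the objective of [3], and up to a logarithmic factor for its padded version (Theorem 4).

**Literature Review.** Three lines of work are relevant: constrained PARAFAC2, quadratic problems with orthogonality constraints, and hidden convexity.

Roald et al. [4] fit PARAFAC2 with penalties on the trajectories and identify the cross-product constraint as the obstacle to a convergence proof. The analysis in [3] addresses stationarity. Without lags, the block reduces to a Bures–Wasserstein barycenter problem, whose convexity in the cross product is known [5]. We claim no novelty for that case.

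With a fixed cross product, each patient's problem is a quadratic program on a Stiefel manifold. Shu [6] proves that even the unbalanced Procrustes problem is NP-hard. His quadratic term is freely designed, and the reduction gives no approximation threshold. Tang, Khoo, Lai and Lim [7] prove tractability when a spectrally separated linear term dominates the quadratic term. Our exactness result for unpadded records lies in a similar regime. Our approximation guarantee, and our exactness result for padded records, do not need such dominance.

Megretski and Treil [8] showed that shift-invariant quadratic forms on an infinite horizon have a joint range with convex closure. Theorem 1 is a quantitative finite-horizon development of their idea, with arbitrary linear terms and exactly satisfied constraints. Konar and Sidiropoulos [9] treat homogeneous problems with scalar Toeplitz forms. For low-rank SDP factorizations, local optima become nearly global as the rank grows [10], and random perturbations improve the landscape [11, 12]. Those results enlarge the factorization rank, whereas we keep the original variables.

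**Table 1.** Guarantees most relevant to the trajectory block.

| Work | Setting | Guarantee |
|---|---|---|
| [3] | PARAFAC2 with a DBN | Stationarity |
| [5] | No lags | Convexity |
| [6] | Unbalanced Procrustes | NP-hardness of exact solution |
| [7] | Dominant linear term | Global solution |
| [8] | Infinite horizon | Convex closure |
| This paper | PARAFAC2 with a DBN | Global error and noise level, with matching lower bounds |

## 2 Problem Formulation

In this section, we state the trajectory block and separate its time-invariant part from its end effect. We write $\mathrm{Id}$ for the identity, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $c,C,C_0,C_1$ are positive absolute constants.

### 2.1 The Trajectory Block

Fix records $X_k\in\mathbb R^{I_k\times J}$ for $k\le K$, a matrix $V\in\mathbb R^{J\times R}$, diagonal matrices $S_k$, and weights $\lambda_k>0$. Fix also a contemporaneous network $W$ and lagged networks $A^{(1)},\dots,A^{(P)}$ in $\mathbb R^{R\times R}$, with $P\ge1$. We assume only that each $VS_k$ has rank $R$, and we denote its smallest singular value by $s_k$. We drop the index $k$ when discussing one patient.

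Let $u_t^\top$ be row $t$ of $U\in\mathbb R^{I\times R}$, with $u_t=0$ outside $1\le t\le I$. The DBN residuals are

$$r_t(U)=\sum_{p=0}^P\Theta_p^\top u_{t-p},\qquad \Theta_0=S(\mathrm{Id}-W),\qquad \Theta_p=-SA^{(p)}\quad(p\ge1).$$

For $\chi\in\{0,1\}$, define

$$f(U)=\frac12\|X-USV^\top\|_F^2+\frac\lambda2\sum_{t=1}^{I+P}\|r_t(U)\|^2-\chi\,\mathrm{end}(U),\qquad \mathrm{end}(U)=\frac\lambda2\sum_{t=I+1}^{I+P}\|r_t(U)\|^2 .$$

The trajectory block is

$$\min_{\mathcal U\in\mathbb S}F(\mathcal U)=\sum_{k=1}^Kf_k(U_k),\qquad \mathbb S=\{(U_1,\dots,U_K):U_1^\top U_1=\dots=U_K^\top U_K\}.\tag{1}$$

We denote the common cross products of $\mathcal U$ and $\mathcal U'$ by $\Phi$ and $\Phi'$. A minimizer exists because $\mathbb S$ is closed and $F$ is coercive.

The choice $\chi=1$, $\lambda_k=1/I_k$ is the objective of [3], with its zero-filled shift matrices. We call $\chi=1$ the *unpadded* objective. The *padded* objective $\chi=0$ keeps $P$ more residuals per patient, as in the autocorrelation method of linear prediction [13]. The difference depends only on the last $P$ visits, and

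$$0\le\mathrm{end}(U)\le\frac\beta2\|U\|_F^2,\qquad \beta=\lambda\Big(\sum_{p=1}^P\|\Theta_p\|\Big)^2.$$

### 2.2 Time Invariance

Put $B=XVS$, and set $\Theta_p=0$ outside $0\le p\le P$. Expanding the squares gives

$$f(U)=\tfrac12\|X\|_F^2-\langle B,U\rangle+q(U)-\chi\,\mathrm{end}(U),\qquad q(U)=\frac12\sum_t\sum_{|h|\le P}u_t^*G_hu_{t-h},$$

where

$$G_h=\lambda\sum_p\Theta_p\Theta_{p+h}^\top+\mathbf 1_{h=0}\,SV^\top VS.$$

Since $G_{-h}=G_h^\top$, a complex matrix $Z$ satisfies $q(Z)=q(\operatorname{Re}Z)+q(\operatorname{Im}Z)$. Define

$$G(\omega)=\sum_{|h|\le P}G_he^{-ih\omega},\qquad \kappa=\sum_{|h|\le P}h^2\|G_h\|,\qquad \delta=62(P+2)^2\kappa\Big(\frac RI\Big)^2 .$$

The *symbol* $G(\omega)$ is Hermitian for real $\omega$. The number $\kappa$ measures the lagged coupling. All of $\kappa$, $\delta$ and $\beta$ vanish when there are no lagged edges.

## 3 Methodology

Our method optimizes over lagged cross products and then finds trajectories that realize them approximately.

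Let $L(U)$ be the matrix with rows $(u_t^\top,u_{t-1}^\top,\dots,u_{t-P}^\top)$ for $1\le t\le I+P$. Then $T(U)=L(U)^\top L(U)$ is block Toeplitz with diagonal block $U^\top U$. For a real symmetric block Toeplitz matrix $T=(\Gamma_{p'-p})_{p,p'=0}^P$, put

$$\ell(T)=\frac12\sum_{|h|\le P}\langle G_h,\Gamma_h\rangle .$$

Thus $q(U)=\ell(T(U))$. We solve

$$\boxed{\begin{aligned}\min_{\{\bar U_k,T_k\},\,\Phi}\quad&\sum_k\Big[\tfrac12\|X_k\|_F^2-\langle B_k,\bar U_k\rangle+\ell_k(T_k)+\delta_k\operatorname{tr}\Phi\Big]\\ \text{s.t.}\quad&T_k\succeq L(\bar U_k)^\top L(\bar U_k),\\ &T_k\text{ is block Toeplitz with diagonal block }\Phi.\end{aligned}}\tag{2}$$

By a Schur complement, this is an SDP of polynomial size. Its minimum is attained, because feasible points satisfy $\ell_k(T_k)\ge\frac12s_k^2\operatorname{tr}\Phi$ and $\|\bar U_k\|_F^2\le\operatorname{tr}\Phi$.

The cross product of $\bar U_k$ may fall short of $\Phi$. We supply the missing part with slowly modulated sinusoids.

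> **Algorithm 1. Updating the trajectory block**
>
> 1. Solve (2).
> 2. For each $k$, apply the construction of Lemma 2 to $\bar U_k$ and $T_k-T(\bar U_k)$, obtaining $E_k$.
> 3. Return $\hat U_k=\bar U_k\pm E_k$, with the sign that gives the smaller padded loss.

Step 2 uses only matrix factorizations and linear equations.

## 4 Theoretical Analysis

We first treat arbitrary data, then show that the resulting error is unavoidable, and finally turn to noisy data. All proofs are in Appendix A.

### 4.1 Analysis for Arbitrary Data

The first lemma produces an almost pure frequency that avoids a prescribed subspace. Its envelopes are combinations of the sine tapers used in spectral estimation [14].

**Lemma 1 (Wave packets).** *Let $m\le n$, let $\omega\in\mathbb R$, and let $\mathcal L\subset\mathbb C^n$ be a subspace with $2\dim\mathcal L<m$. There is a unit vector $g\perp\mathcal L$ such that, for all $v\in\mathbb C^R$,*

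$$q(gv^\top)\le\frac12v^*G(\omega)v+\frac\kappa4\Big(\frac{\pi m}{n+1}\Big)^2\|v\|^2 .$$

Combining such packets realizes any missing cross product exactly.

**Lemma 2 (Completion).** *Let $I\ge5(P+2)R$ and $\bar U\in\mathbb R^{I\times R}$. Let $T\succeq0$ be real and block Toeplitz with diagonal block $\Gamma_0$. There is $E\in\mathbb R^{I\times R}$ with*

$$\bar U^\top E=0,\qquad E^\top E=\Gamma_0,\qquad q(E)\le\ell(T)+\delta\operatorname{tr}\Gamma_0 .$$

*In particular, for one of the two signs, $f(\bar U\pm E)\le f(\bar U)+\ell(T)+\delta\operatorname{tr}\Gamma_0$.*

**Theorem 1 (Approximate convexity).** *Suppose $I_k\ge5(P+2)R$ for all $k$. The following hold for every $\mathcal U'\in\mathbb S$.*

*(a) Every local minimizer $\mathcal U$ of (1) satisfies*

$$F(\mathcal U)\le F(\mathcal U')+\sum_k\Big[\delta_k\|U_k'-U_k\|_F^2+\chi\,\mathrm{end}_k(U_k'-U_k)\Big].$$

*(b) The output of Algorithm 1 lies in $\mathbb S$ and satisfies*

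$$F(\hat{\mathcal U})\le F(\mathcal U')+\sum_k\Big[\delta_k\|U_k'\|_F^2+\chi\,\mathrm{end}_k(U_k')\Big].$$

No rank condition on $\Phi$ and no stability condition on the network are needed.

### 4.2 Hardness of Improving the Guarantee

To compare Algorithm 1 with other algorithms, we attach a coefficient to each error term.

**Definition 1.** A number $z$ is an *$(a,b)$-estimate* of (1) if

$$\min_{\mathbb S}F\le z\le\min_{\mathcal U'\in\mathbb S}\Big\{F(\mathcal U')+\sum_k\big[a\,\delta_k\|U_k'\|_F^2+b\,\chi\,\mathrm{end}_k(U_k')\big]\Big\}.$$

The proof of Theorem 1 shows that the value of (2) is a $(1,1)$-estimate. It is computable in polynomial time to any prescribed numerical tolerance.

**Theorem 2 (Both errors are necessary).** *There are constants $c,C$ with the following property. Let $I(R)\ge CR$ be any polynomially bounded, efficiently computable record length. Consider rational instances with $P=1$, $W=0$, $S_k=\mathrm{Id}$, $I_k=I(R)$ and $\lambda_k=1/I_k$.*

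*(a) For either value of $\chi$, computing a $(c,1)$-estimate is NP-hard, even when $A^{(1)}=\frac12\mathrm{Id}$.*

*(b) For $\chi=1$, computing a $(1,c)$-estimate is NP-hard.*

*Both statements remain true if a numerical error of $I(R)^{-3}$ is allowed.*

Thus $(R/I)^2$ is the approximation threshold of the padded block. For the unpadded block, the last visit alone can carry a hard instance, however long the record is.

### 4.3 Analysis for Noisy Data

We now show that noise turns approximate convexity into an exact statement. For a real symmetric matrix $\Lambda$, define

$$\mu(\Lambda)=\min_{\omega\in\mathbb R}\lambda_{\min}\big(G(\omega)+\Lambda\big).$$

We call $\Lambda$ a *multiplier at $U$* if $\nabla f(U)+U\Lambda=0$. The next lemma shows that multipliers at a local minimizer almost certify global optimality.

**Lemma 3 (Multipliers).** *Let $I_k\ge2R+1$ for all $k$, let $\mathcal U$ be a local minimizer, and put*

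$$\eta_k=\frac{\kappa_k}2\Big(\frac{\pi(2R+1)}{I_k+1}\Big)^2.$$

*There are multipliers $\Lambda_k$ at $U_k$ such that*

$$v^*(G_k(\omega)+\Lambda_k)v\ge-\eta_k\|v\|^2\qquad\text{for all }\omega\in\mathbb R,\ v\in\Phi\,\mathbb C^R.$$

*If $\Phi$ is nonsingular, then every $\mathcal U'\in\mathbb S$ satisfies*

$$F(\mathcal U')-F(\mathcal U)\ge\sum_k\Big[\frac{\mu_k(\Lambda_k)}2\|U_k'-U_k\|_F^2-\chi\,\mathrm{end}_k(U_k'-U_k)\Big].\tag{3}$$

When $\Phi$ is nonsingular, this improves $\delta_k$ in Theorem 1(a) to $\eta_k/2$.

It remains to exclude values of $\mu$ close to zero. A fixed bottom eigenvector of the symbol leaves an error of order $\epsilon$ on a frequency band of width $\epsilon$. The following lemma reduces this error to order $\epsilon^2$ with few parameters. Its resolvent estimate follows the improved Combes–Thomas argument of [15].

**Lemma 4 (Polynomial near-null vector).** *Let $\Lambda$ be real symmetric, let $0<\epsilon\le1/P$, and let $d\ge1$ be an integer with $2^{-d}\le\epsilon$. There are $\omega_0\in\mathbb R$ and a $\mathbb C^R$-valued polynomial $v$ of degree at most $d$ such that, for all complex $|\theta|\le\epsilon/10$,*

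$$\|v(\theta)\|\ge\tfrac12,\qquad \big\|(G(\omega_0+\theta)+\Lambda)v(\theta)\big\|\le2\big(\kappa\epsilon^2+|\mu(\Lambda)|\big).$$

From now on, let $X_k=X_k^0+\sigma\Xi_k$. Here $X_k^0$ is arbitrary and deterministic, $\sigma>0$, and the entries of the $\Xi_k$ are independent standard Gaussians. Fix a subspace $\mathcal V\subset\mathbb R^J$ of dimension $J_0\ge R$, and integers $m_k$ with

$$C_0(J_0+P)\log I_k\le m_k\le\frac{I_k}{252P}.\tag{4}$$

We call the parameters $(V,\{S_k\},W,\{A^{(p)}\},\{\lambda_k\},\chi)$ *admissible* if the columns of $V$ lie in $\mathcal V$. Taking $J_0=R$ covers a fixed $V$. Taking $J_0=J$ covers every $V$, including data-dependent iterates.

**Lemma 5 (Noise keeps $\mu$ away from zero).** *Consider one patient and put $\epsilon=80\pi m/I$. With probability at least $1-e^{-m/64}$, for all admissible parameters, all $U$, and all multipliers $\Lambda$ at $U$,*

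$$\|U\|\,\big(|\mu(\Lambda)|+\kappa\epsilon^2\big)\ge\frac{s\sigma\sqrt m}{60}.$$

**Theorem 3 (No spurious local minimizers).** *With probability at least $1-\sum_ke^{-m_k/64}$, the following holds for all admissible parameters. If a local minimizer of (1) satisfies*

$$s_k\sigma\sqrt{m_k}\ \ge\ C_1\|\Phi\|^{1/2}\Big[\kappa_k\Big(\frac{m_k}{I_k}\Big)^2+\chi\beta_k\Big]\qquad\text{for all }k,\tag{5}$$

*then $\Phi$ is nonsingular and this point is the unique global minimizer. Moreover, every local minimizer satisfies*

$$\operatorname{tr}\Phi\le\rho^2:=\frac{\sum_k\|X_k\|_F^2}{\sum_ks_k^2}.\tag{6}$$

*Hence, if (5) holds with $\rho$ in place of $\|\Phi\|^{1/2}$, the block has exactly one local minimizer.*

To interpret (5), fix $K,V,S_k$ and the network, and let $I_k=I\to\infty$ with $\|X_k^0\|_F^2=O(I)$ and $\sigma\le1$. Then $\rho=O(\sqrt I)$ with probability tending to one. For a constant $C'$ depending on the fixed quantities, there is exactly one local minimizer with probability tending to one in each of these cases:

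- the objective of [3], if $\sigma\ge C'/I$ (take $m_k\asymp I$);
- the padded objective with the much stronger weight $\lambda_k=1$, if $\sigma\ge C'(\log I/I)^{3/2}$ (take $m_k\asymp\log I$).

The last theorem shows that both terms in (5) are needed.

**Theorem 4 (Sharpness of the noise level).** *Let $K=2$, $P=1$, $J=R\ge2$, $I_k=I\ge4R$ and $\lambda_k=\lambda>0$. In each case below, there is an instance with $s_k\sigma=\tau$ that, with probability at least $1/2$, has a nonglobal local minimizer with $\frac12\le\|\Phi\|\le2$.*

*(a) $\chi\in\{0,1\}$, $\kappa=\lambda$, and $0<\tau\le c\,\kappa R^{3/2}/I^2$.*

*(b) $\chi=1$, $R=2$, $\kappa=2\beta=2\lambda$, and $0<\tau\le c\,\beta/\sqrt I$.*

For $\chi=0$ and $m_k\asymp R\log I$, condition (5) matches (a) up to a factor of order $(\log I)^{3/2}$. For $\chi=1$ and $m_k\asymp I$, it matches (b) up to a constant. Relative to the per-visit amplitude $\sqrt{\|\Phi\|/I}$, the level in (a) is of order $\kappa(R/I)^{3/2}$.

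## 5 Discussion and Conclusion

We have determined how far the trajectory block of `CaRTeD` is from a convex problem. Contemporaneous edges cost nothing. Lagged edges make the block NP-hard, but the hardness decays like $(R/I)^2$, apart from an effect of the final visits. Keeping $P$ additional residuals removes that effect. With noisy and sufficiently long records, the block has the unique minimizer assumed in [3], and it has no other local minimizer.

Several limitations remain. Our results concern one block and do not give global optimality of the outer alternation. The landscape statements concern local minimizers, so a method guaranteed only to reach a stationary point must still avoid saddles. The constants are not optimized, and the MIMIC-III records in [3], which have at most 42 visits, are too short for Theorems 1 and 3. Finally, it would be useful to remove the logarithm in (4) and to replace Gaussian noise by a count model.

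## A Proofs

### A.1 Proof of Lemma 1

Extend vectors in $\mathbb R^n$ by zero. The form $\sum_{t\in\mathbb Z}(\phi_t-\phi_{t-1})^2$ has eigenvalues $4\sin^2\frac{\pi j}{2(n+1)}$ for $1\le j\le n$.

Take $g_t=e^{i\omega t}\phi_t$, with $\phi$ in the real span of the first $m$ eigenvectors. The condition $g\perp\mathcal L$ imposes fewer than $m$ real linear equations, so it has a unit solution. By the triangle inequality,

$$0\le1-\sum_t\phi_t\phi_{t-h}=\frac12\sum_t(\phi_t-\phi_{t-h})^2\le\frac{h^2}2\Big(\frac{\pi m}{n+1}\Big)^2 .$$

Substituting this in $q(gv^\top)=\frac12\sum_hv^*G_hv\,e^{-ih\omega}\sum_t\phi_t\phi_{t-h}$ proves the claim. ∎

### A.2 Proof of Lemma 2

We first recall the Vandermonde decomposition of a block Toeplitz matrix (see [16]). Put $N=(P+1)R$ and factor $T=Y^\top Y$, with $Y=[Y_0,\dots,Y_P]$ square. The matrices $[Y_0,\dots,Y_{P-1}]$ and $[Y_1,\dots,Y_P]$ have the same cross product. Hence $Y_p=O^pY_0$ for an orthogonal matrix $O$, and $\Gamma_h=Y_0^\top O^hY_0$. Diagonalizing $O$ gives real $\omega_j$ and vectors $v_j\in\mathbb C^R$ with

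$$\Gamma_h=\sum_{j=1}^Ne^{-ih\omega_j}\bar v_jv_j^\top,\qquad \ell(T)=\frac12\sum_{j=1}^Nv_j^*G(\omega_j)v_j .$$

Let $n=\lfloor(I-P)/2\rfloor$ and $m=2(P+2)R$. Then $m\le n$ and $n+1\ge2I/5$. Let $\bar U^{(1)}$ consist of rows $1,\dots,n$ of $\bar U$, and let $\bar U^{(2)}$ consist of rows $n+P+1,\dots,2n+P$.

Apply Lemma 1 successively to obtain $g_j$ at frequency $\omega_j$, orthogonal to $g_1,\dots,g_{j-1}$ and to the columns of $\bar U^{(1)}+i\bar U^{(2)}$. The excluded subspace has dimension at most $R+N-1<m/2$.

Put $Z=\sum_j\pm g_jv_j^\top$. Choose the signs one at a time so that each new cross term in $q$ is nonpositive. Then $Z^*Z=\Gamma_0$, and

$$q(Z)\le\ell(T)+\frac\kappa4\Big(\frac{5\pi(P+2)R}{I}\Big)^2\operatorname{tr}\Gamma_0\le\ell(T)+\delta\operatorname{tr}\Gamma_0 .$$

Form $E$ by stacking $\operatorname{Re}Z$, then $P$ zero rows, then $\operatorname{Im}Z$, and a final zero row if needed. The two parts do not interact in $q$, so $q(E)=q(Z)$. Also,

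$$E^\top E=\operatorname{Re}(Z^*Z)=\Gamma_0,\qquad \bar U^\top E=\operatorname{Re}\big((\bar U^{(1)}+i\bar U^{(2)})^*Z\big)=0.$$

Finally, the average of $f(\bar U+E)$ and $f(\bar U-E)$ is $f(\bar U)+q(E)-\chi\,\mathrm{end}(E)$. ∎

### A.3 Proof of Theorem 1

(a) Put $D_k=U_k'-U_k$ and take $0<a<1$. Apply Lemma 2 with $\bar U_k=U_k+aD_k$ and $T=a(1-a)T(D_k)$. Let $U_k^a=\bar U_k\pm E_k$, with the sign provided by the lemma. Its cross product is

$$\bar U_k^\top\bar U_k+a(1-a)D_k^\top D_k=(1-a)\Phi+a\Phi',$$

so $\mathcal U^a\in\mathbb S$. Since $\|E_k\|_F^2=a(1-a)\|D_k\|_F^2$, we have $\mathcal U^a\to\mathcal U$ as $a\to0$.

Because $f_k$ is quadratic,

$$f_k(\bar U_k)=(1-a)f_k(U_k)+af_k(U_k')-a(1-a)\big[q_k(D_k)-\chi\,\mathrm{end}_k(D_k)\big].$$

The term $\ell_k(T)=a(1-a)q_k(D_k)$ in Lemma 2 cancels the term in $q_k$. Therefore

$$F(\mathcal U^a)\le(1-a)F(\mathcal U)+aF(\mathcal U')+a(1-a)\sum_k\big[\delta_k\|D_k\|_F^2+\chi\,\mathrm{end}_k(D_k)\big].$$

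For small $a$, the left side is at least $F(\mathcal U)$. Rearrange, divide by $a$, and let $a\to0$.

(b) Lemma 2 gives $\hat U_k^\top\hat U_k=\Phi$. Applied with $\chi=0$, it also bounds the padded loss of $\hat U_k$ by the $k$-th summand of (2). The padded loss dominates the unpadded loss, so $F(\hat{\mathcal U})$ is at most the value of (2).

The choice $\bar U_k=U_k'$, $T_k=T(U_k')$ is feasible in (2). Its value is the right side of the claimed inequality. ∎

### A.4 Proof of Theorem 2

**Two networks.** Divide the columns of $U$ into *free* columns and $n$ *anchors*. Each network below comes with anchor targets $y_1,\dots,y_n$ and a symmetric matrix $Q$. When the anchors equal their targets, the causal penalty is a constant plus $\frac\lambda2z^\top Qz$ for each free column $z$. Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $Q$, with orthonormal eigenvectors $\psi_j$, and put $\psi=\psi_1$.

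*Network 1.* Let $A^{(1)}=\frac12\mathrm{Id}$ and $y_b=\psi_{b+1}$. Then $\kappa=\lambda$ and

$$z^\top Qz=\frac14\|z\|^2+\frac12\sum_{t=1}^{I+1}\big(z(t)-z(t-1)\big)^2-\frac\chi4z(I)^2.\tag{7}$$

For $\chi=0$, the eigenvalues are $\nu_j^0=\frac14+2\sin^2\frac{\pi j}{2(I+1)}$. For either $\chi$, interlacing gives $\nu_j\le\nu_j^0\le\nu_{j+1}$. Hence, for $j\ge3$ and $I\ge7$,

$$\nu_j-\nu_1\ge2\sin\frac{\pi j}{2(I+1)}\sin\frac{\pi(j-2)}{2(I+1)}\ge\frac{2j(j-2)}{(I+1)^2}\ge\frac{j^2}{2I^2}.\tag{8}$$

Set $g=n^2/(2I^2)$.

*Network 2.* Let $\chi=1$ and take $n$ free columns. The only edges are lagged edges of weight one from free column $i$ to anchor $i$. Let $y_b=0$. Then $\kappa=2\beta=2\lambda$ and $z^\top Qz=2\|z\|^2-z(I)^2$. Thus $\psi$ is the indicator of the last visit. Set $g=1$.

In both cases $\psi$ is orthogonal to the targets, and every unit vector $z$ orthogonal to the targets satisfies

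$$z^\top Qz\ge\nu_1+g\big(1-\langle z,\psi\rangle^2\big).\tag{9}$$

**The instance.** For a 3-regular graph on $n$ vertices, let $\mathrm{OPT}$ be the least number of edges left uncut by a bipartition. There is an absolute $\epsilon_0>0$ such that approximating $\mathrm{OPT}$ within additive error $\epsilon_0n$ is NP-hard [17].

Take $K=n$ patients, $n$ free columns and $n$ anchors, so that $R=2n$. Write $z_i^k$ and $w_b^k$ for the free columns and anchors of patient $k$. Let $\gamma=I^5$, and let $\alpha$ be a power of two with $\lambda g/48\le\alpha^2\le\lambda g/12$.

Choose $V$ so that the columns of $U_kV^\top$ are as follows, and give them the indicated data:

- the column $\gamma z_i^k$ has data $\gamma n\psi$ if $i=k$, and data zero otherwise;
- the column $\gamma w_b^k$ has data $\gamma y_b$;
- for each edge $ij$, the column $\alpha(z_i^k+z_j^k)$ has data zero.

On $\mathbb S$, the norm $\|z_i^k\|$ does not depend on $k$. Completing the square gives

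$$F=c_0+\frac{\gamma^2}2\mathrm{Pen}+\sum_kh(U_k),\qquad \mathrm{Pen}=\sum_k\Big[n\|z_k^k-\psi\|^2+\sum_b\|w_b^k-y_b\|^2\Big].$$

Here $c_0=\gamma^2n(n^2-n)/2$, and $h(U)$ is the causal penalty plus $\frac{\alpha^2}2\sum_{ij}\|z_i+z_j\|^2$. This is a quadratic form with $0\le h(U)\le3\|U\|_F^2$.

**The optimal value.** Let $h_0$ be the causal penalty when all free columns equal $\psi$ and the anchors equal their targets. For an optimal cut $x\in\{\pm1\}^n$, define $\mathcal U'$ by $z_i^k=x_ix_k\psi$ and $w_b^k=y_b$. Then $\mathcal U'\in\mathbb S$, $\mathrm{Pen}=0$, and

$$F(\mathcal U')=c_0+nh_0+2n\alpha^2\,\mathrm{OPT}.\tag{10}$$

Call a matrix *ideal* if its anchors equal their targets and its free columns are unit vectors orthogonal to the targets. For such a matrix, let $x_i$ be a sign of $\langle z_i,\psi\rangle$, and put $d_i=1-|\langle z_i,\psi\rangle|$. By (9), the causal penalty is at least $h_0+\frac{\lambda g}2\sum_id_i$. An edge left uncut by $x$ satisfies

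$$\|z_i+z_j\|^2\ge(2-d_i-d_j)^2\ge4-4(d_i+d_j).$$

Since the graph is 3-regular, every ideal matrix satisfies

$$h(U)\ge h_0+2\alpha^2\,\mathrm{OPT}+\Big(\frac{\lambda g}2-6\alpha^2\Big)\sum_id_i\ge h_0+2\alpha^2\,\mathrm{OPT}.$$

At a global minimizer, comparison with $\mathcal U'$ gives $\mathrm{Pen}\le12n^2/\gamma^2$. Thus every anchor is within $O(n/\gamma)$ of its target. In patient $i$, the free column $i$ has norm $1+O(n/\gamma)$ and inner product $O(n/\gamma)$ with each anchor. The common cross product transfers these two facts to every patient.

Now reset the anchors, project the free columns off the targets, and normalize them. This moves each $U_k$ by $O(n^2/\gamma)$ in Frobenius norm and makes it ideal. Since $\|U_k\|_F=O(\sqrt n)$, we obtain

$$\min_{\mathbb S}F\ge F(\mathcal U')-O(n^4/\gamma)=F(\mathcal U')-o(n^2\alpha^2).\tag{11}$$

The last step uses $n^2\alpha^2\ge n^4/(96I^3)$.

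**The allowed error.** For (a), use Network 1. Then $\sum_k\delta_k\|U_k'\|_F^2=O(n^2\alpha^2)$.

If $\chi=1$, equation (7) shows that a unit vector $z$ in the span of $\psi_1,\dots,\psi_j$ has $z(I)^2\le4\nu_j-1\le2\pi^2j^2/I^2$. Maximizing over $z$ gives $\sum_{l\le j}\psi_l(I)^2\le2\pi^2j^2/I^2$. Therefore

$$\sum_k\mathrm{end}_k(U_k')=\frac{n\lambda}8\Big(n\psi_1(I)^2+\sum_{b=1}^n\psi_{b+1}(I)^2\Big)=O(n\alpha^2).$$

For (b), use Network 2. Then

$$\sum_k\mathrm{end}_k(U_k')=\frac{\lambda n^2}2=O(n^2\alpha^2),\qquad \sum_k\delta_k\|U_k'\|_F^2=O\big(n^2\alpha^2(R/I)^2\big).$$

Choose $c$ small and $C$ large. In either case, for large $n$, the error allowed at $\mathcal U'$ is at most $\epsilon_0n^2\alpha^2/2$. By (10) and (11), the estimate then determines $\mathrm{OPT}$ within $\epsilon_0n/2$. A further error of $I^{-3}=o(n^2\alpha^2)$ does not affect this conclusion.

**Rational data.** Only the eigenvectors in Network 1 may be irrational. They belong to a rational irreducible tridiagonal matrix. We can therefore compute the data and $h_0$ to accuracy $2^{-I}$ in polynomial time. Comparison with $F(0)$ bounds the minimizers of both the exact and rounded instances by a polynomial in $I$. Rounding thus changes $\min_{\mathbb S}F$ and $F(\mathcal U')$ by at most $\mathrm{poly}(I)2^{-I}=o(n^2\alpha^2)$. ∎

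### A.5 Proof of Lemma 3

Let $\Pi$ be the orthogonal projector onto the range of $\Phi$, so that $U_k=U_k\Pi$.

**Existence.** Take $y\in\mathbb R^R$ and unit vectors $g_k$ orthogonal to the columns of $U_k$. The matrices $U_k\pm ag_ky^\top$ have cross product $\Phi+a^2yy^\top$, for any choice of signs. Differentiating at $a=0$ and varying the signs gives $g_k^\top\nabla f_k(U_k)y=0$. Hence, for each patient, $\nabla f(U)=-UN$ for a matrix $N=\Pi N$.

Replacing one $U$ by $e^{a\Omega}U$, with $\Omega$ skew-symmetric, also preserves feasibility. It follows that $\nabla f(U)U^\top$ is symmetric, and hence so is $\Pi N\Pi$. Therefore $\Lambda=N+(\mathrm{Id}-\Pi)N^\top$ is symmetric and satisfies $U\Lambda=UN$. It is a multiplier.

**The symbol bound.** Put $q^\Lambda(D)=q(D)+\frac12\langle\Lambda,D^\top D\rangle$. For any $U'=U+D$, direct expansion gives

$$f(U')-f(U)=-\tfrac12\langle\Lambda,U'^\top U'-\Phi\rangle+q^\Lambda(D)-\chi\,\mathrm{end}(D).\tag{12}$$

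Suppose $U^\top E=0$ and $E=E\Pi$. With $U^+$ the pseudoinverse, the skew-symmetric matrix $\Omega=EU^+-(EU^+)^\top$ satisfies $\Omega U=E$. Applying (12) along $e^{a\Omega}U$ and using local minimality gives $q^\Lambda(E)\ge0$.

Apply Lemma 1 with $n=I$, $m=2R+1$, and $\mathcal L$ the complex column span of $U$. For $v\in\Phi\,\mathbb C^R$, the real and imaginary parts of $gv^\top$ are both permissible choices of $E$. Adding the two inequalities gives

$$0\le\tfrac12v^*(G(\omega)+\Lambda)v+\tfrac\eta2\|v\|^2.$$

**The nonsingular case.** For any $M\in\mathbb R^{R\times R}$, the simultaneous variation $U_k(\mathrm{Id}+aM)$ is feasible. Hence $\sum_kU_k^\top\nabla f_k(U_k)=0$, that is, $\Phi\sum_k\Lambda_k=0$. If $\Phi$ is nonsingular, the first terms in (12) therefore cancel when summed over $k$. Parseval's identity gives $q^\Lambda(D)\ge\frac12\mu(\Lambda)\|D\|_F^2$, and (3) follows. ∎

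### A.6 Proof of Lemma 4

Let $\mu=\mu(\Lambda)$ be attained at $\omega_0$, with unit eigenvector $v_0$. If $\kappa=0$, take $v=v_0$. Otherwise, put

$$N(\theta)=G(\omega_0+\theta)+\Lambda-\mu\,\mathrm{Id},\qquad M=N(0)+\kappa\epsilon^2\mathrm{Id}.$$

On the real line, $N\succeq0$ and $\|N''\|\le\kappa$. Taylor's formula at $\pm\epsilon$ gives $\pm\epsilon N'(0)\preceq M$.

On the complex disc $|\theta|\le\epsilon/5$, both $\|N'\|$ and $\|N''\|$ are at most $\kappa e^{1/5}\le\frac54\kappa$. Since $\|M^{-1}\|\le1/(\kappa\epsilon^2)$, the matrix

$$Y(\theta)=M^{-1/2}\big(N(\theta)-N(0)\big)M^{-1/2}$$

has norm at most $\frac15+\frac1{40}<\frac14$ there. Consequently,

$$w(\theta)=\kappa\epsilon^2\big(N(\theta)+\kappa\epsilon^2\mathrm{Id}\big)^{-1}v_0=\kappa\epsilon^2M^{-1/2}\big(\mathrm{Id}+Y(\theta)\big)^{-1}M^{-1/2}v_0$$

is holomorphic on this disc, with $w(0)=v_0$ and $\|w-v_0\|\le\frac13$.

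We have $N(\theta)w(\theta)=\kappa\epsilon^2(v_0-w(\theta))$. It follows that

$$\|N(\theta)w(\theta)\|\le\frac{\kappa\epsilon^2}3,\qquad \|N(0)w(\theta)\|\le\frac{\kappa\epsilon^2}3+\frac{\kappa\epsilon}4\cdot\frac43\le\frac23\kappa\epsilon .$$

Let $v$ be the Taylor polynomial of $w$ of degree $d$. Apply Cauchy's estimates to $w-v_0$ and to $N(0)w$. For $|\theta|\le\epsilon/10$, they give

$$\|w-v\|\le\tfrac132^{-d},\qquad \|N(0)(w-v)\|\le\tfrac23\kappa\epsilon\,2^{-d}.$$

On this smaller disc, $\|N(\theta)-N(0)\|\le\kappa\epsilon/8$. Hence $\|v-v_0\|\le\frac12$ and

$$\|N(\theta)v(\theta)\|\le\big(\tfrac13+\tfrac23+\tfrac1{24}\big)\kappa\epsilon^2.$$

Adding $\mu v$, whose norm is at most $\frac32|\mu|$, completes the proof. ∎

### A.7 Proof of Lemma 5

For a finitely supported sequence, write $\hat u(\omega)=I^{-1/2}\sum_tu_te^{-i\omega t}$. Put $d=\lceil\log_2I\rceil$ and

$$\mathcal T=\{1-P,\dots,0\}\cup\{I-P+1,\dots,I+P\}.$$

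A *band* is a set of $m$ consecutive multiples of $2\pi/I$ contained in an interval $(j\pi,(j+1)\pi)$, with $j\in\mathbb Z$. There are at most $I$ bands modulo $2\pi$. On a band, the transforms $\hat x(\omega)$ of the rows of $X$ are independent. Their real and imaginary parts are independent Gaussian vectors with covariance $\frac{\sigma^2}2\mathrm{Id}$.

**A uniform lower bound.** We use the small-ball method of [18]. Fix a band and consider all functions

$$\varphi(\omega)=y(\omega)^*\hat x(\omega)+\sum_{t\in\mathcal T}p_t(\omega)e^{-i\omega t}.\tag{13}$$

Here $y$ and the $p_t$ are polynomials of degree at most $d$. The coefficients of $y$ lie in $\mathcal V+i\mathcal V$, and $\|y\|\ge\frac12$ on the band.

For fixed coefficients, $\operatorname{Re}\varphi(\omega)$ is Gaussian with variance at least $\sigma^2/8$. Whatever its mean,

$$\Pr\big(|\operatorname{Re}\varphi(\omega)|\le\sigma/10\big)\le\frac{\sqrt8}{5\sqrt{2\pi}}<\frac14 .$$

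Moreover, $\operatorname{Re}\varphi(\omega)=\langle a,\zeta_\omega\rangle$, where $a$ lists the real coordinates of the coefficients. The $\zeta_\omega$ are independent random vectors in dimension $D=2(d+1)(J_0+3P)$, and they do not depend on $a$.

The slabs $\mathcal A=\{\zeta:|\langle a,\zeta\rangle|\le\sigma/10\}$ form a class of VC dimension $O(D)$. The VC inequality and the bounded differences inequality [19, Sections 8.3 and 2.9] give, with probability at least $1-e^{-m/32}$,

$$\sup_{\mathcal A}\frac1m\sum_\omega\big(\mathbf 1\{\zeta_\omega\in\mathcal A\}-\Pr(\zeta_\omega\in\mathcal A)\big)\le C\sqrt{D/m}+\frac18 .$$

The symmetrization and chaining behind this bound require independence but not identical distributions.

For $C_0$ large in (4), the right side is at most $\frac14$, and $Ie^{-m/32}\le e^{-m/64}$. Thus, with probability at least $1-e^{-m/64}$, every function (13) exceeds $\sigma/10$ in modulus on at least half of its band. On this event, for all bands and all such functions,

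$$\Big(\sum_\omega|\varphi(\omega)|^2\Big)^{1/2}\ge\frac{\sigma\sqrt m}{15}.\tag{14}$$

This event does not depend on the admissible parameters.

**An upper bound from the multiplier.** Let $\Lambda$ be a multiplier at $U$. Extend the rows $b_t=SV^\top x_t$ of $B$ by zero. The gradient of $\mathrm{end}$ is supported on the last $P$ rows. The multiplier equation therefore shows that $\sum_hG_hu_{t-h}+\Lambda u_t-b_t$ vanishes outside $\mathcal T$. Hence there are vectors $c_t$ with

$$(G(\omega)+\Lambda)\hat u(\omega)=SV^\top\hat x(\omega)+\sum_{t\in\mathcal T}c_te^{-i\omega t}.\tag{15}$$

By (4), we have $2^{-d}\le\epsilon\le1/P$. Take $\omega_0$ and $v$ from Lemma 4. One of the two open intervals of length $\epsilon/20=4\pi m/I$ adjacent to $\omega_0$ contains no multiple of $\pi$. That interval contains a band. By (15),

$$\varphi(\omega)=s^{-1}v(\omega-\omega_0)^*(G(\omega)+\Lambda)\hat u(\omega)$$

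has the form (13) on this band, with $y(\omega)=VSv(\omega-\omega_0)/s$.

Put $\Delta=\kappa\epsilon^2+|\mu(\Lambda)|$, and expand $(G(\omega_0+\theta)+\Lambda)v(\theta)=\sum_{l\ge0}a_l\theta^l$. Lemma 4 and Cauchy's estimates give $\|a_l\|\le2\Delta(10/\epsilon)^l$. Since $G(\omega)+\Lambda$ is Hermitian,

$$s\varphi(\omega)=\sum_{l\ge0}(\omega-\omega_0)^l\,a_l^*\hat u(\omega).$$

The function $a_l^*\hat u$ is the transform of the column $U\bar a_l$. The triangle inequality and the discrete Parseval identity give

$$s\Big(\sum_\omega|\varphi(\omega)|^2\Big)^{1/2}\le\sum_{l\ge0}\Big(\frac\epsilon{20}\Big)^l\|U\|\,\|a_l\|\le4\Delta\|U\|.$$

Comparison with (14) proves the lemma. ∎

### A.8 Proof of Theorem 3

The set $\mathbb S$ is a cone. Differentiating $F(a\,\mathcal U)$ at $a=1$ shows that a local minimizer satisfies

$$\sum_k\langle X_k,U_kS_kV^\top\rangle=2\sum_k\big[q_k(U_k)-\chi\,\mathrm{end}_k(U_k)\big]\ge\sum_k\|U_kS_kV^\top\|_F^2 .$$

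By Cauchy–Schwarz, the last sum is at most $\sum_k\|X_k\|_F^2$. It is also at least $\operatorname{tr}\Phi\sum_ks_k^2$. This proves (6).

Now work on the event where Lemma 5 holds for all patients. Let $\mathcal U$ be a local minimizer satisfying (5), and take the multipliers $\Lambda_k$ of Lemma 3. Lemma 5 excludes $\Phi=0$.

Choose $C_1=240(80\pi)^2$, and recall that $\|U_k\|=\|\Phi\|^{1/2}$. By Lemma 5 and (5), every multiplier $\Lambda$ at $U_k$ satisfies

$$|\mu_k(\Lambda)|\ge a_k:=\frac{s_k\sigma\sqrt{m_k}}{60\|\Phi\|^{1/2}}-\kappa_k\epsilon_k^2>\kappa_k\epsilon_k^2+\chi\beta_k\ge\eta_k+\chi\beta_k .\tag{16}$$

The last inequality uses $m_k\ge R$.

Suppose that $\Phi$ is singular, and let $\Pi$ project onto its range. Then $\Lambda_k+r(\mathrm{Id}-\Pi)$ is a multiplier at $U_k$ for every real $r$. Its value of $\mu_k$ is continuous in $r$ and tends to $-\infty$ as $r\to-\infty$.

As $r\to+\infty$, this value stays bounded above, since $\Pi\ne0$. The minimizing unit vectors therefore approach $\Phi\,\mathbb C^R$. By Lemma 3, the lower limit of the value is at least $-\eta_k$. Some $r$ must then give a value in $(-a_k,-\eta_k)$, contrary to (16).

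Thus $\Phi$ is nonsingular, and Lemma 3 gives $\mu_k(\Lambda_k)\ge-\eta_k$. Together with (16), this forces $\mu_k(\Lambda_k)>\chi\beta_k$. By (3), every $\mathcal U'\in\mathbb S$ different from $\mathcal U$ satisfies

$$F(\mathcal U')-F(\mathcal U)\ge\frac12\sum_k\big(\mu_k(\Lambda_k)-\chi\beta_k\big)\|U_k'-U_k\|_F^2>0.$$

This proves the theorem. ∎

### A.9 Proof of Theorem 4

Use one free column and $R-1$ anchors, with Network 1 of Section A.4 for (a) and Network 2 for (b). Set $S_k=\mathrm{Id}$, $V=\gamma\,\mathrm{Id}$, $\sigma=\tau/\gamma$, and

$$X_1^0=\gamma[2\psi,y_1,\dots,y_{R-1}],\qquad X_2^0=\gamma[0,y_1,\dots,y_{R-1}].$$

On $\mathbb S$, we have $F=\mathrm{const}+\frac{\gamma^2}2\mathrm{Pen}+h$, where

$$\mathrm{Pen}=2\|z^1-\psi\|^2+\sum_{k,b}\|w_b^k-y_b\|^2 .$$

Here $h$ is the total causal penalty minus $\tau\sum_k\langle\Xi_k,U_k\rangle$, and it does not depend on $\gamma$.

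**The limiting problem.** The zero set of $\mathrm{Pen}$ in $\mathbb S$ is a sphere. Its only variable is the second patient's free column, a unit vector orthogonal to the targets. Write this column as $a_1\psi+\sum_{j\in\mathcal J}a_j\psi_j$. Up to a constant,

$$h=-\tau\xi_1a_1+\sum_{j\in\mathcal J}\Big(\frac\lambda2g_ja_j^2-\tau\xi_ja_j\Big),\qquad g_j=\nu_j-\nu_1,$$

where the $\xi_j$ are independent standard Gaussians. The two cases give the following bounds.

- In (a), $\mathcal J=\{R+1,\dots,I\}$. By (8), $g_j\ge g_*:=R^2/(2I^2)$ and $\sum_{j\in\mathcal J}1/g_j\le2I^2/R$.
- In (b), $\mathcal J=\{2,\dots,I\}$. Here $g_j=g_*:=1$ and $\sum_{j\in\mathcal J}1/g_j\le I$.

At the two poles $a_1=\pm1$, we have $h\le\tau|\xi_1|$. On the equator $a_1=0$, completing the squares gives

$$h\ge\frac{\lambda g_*}4-\frac{\tau^2}\lambda\sum_{j\in\mathcal J}\frac{\xi_j^2}{g_j}.$$

The assumed bound on $\tau$ implies, in both cases,

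$$\mathbb E\Big[\tau|\xi_1|+\frac{\tau^2}\lambda\sum_{j\in\mathcal J}\frac{\xi_j^2}{g_j}\Big]\le(2c+4c^2)\lambda g_* .$$

For small $c$, Markov's inequality shows that, with probability at least $3/4$, the whole equator lies strictly above both poles.

**Finite $\gamma$.** On this event, minimize $F$ over each of the two compact sets

$$\{\mathcal U\in\mathbb S:\ \mathrm{Pen}\le1,\ \pm\langle z^2,\psi\rangle\ge0\}.$$

As $\gamma\to\infty$, every limit point of these minimizers has $\mathrm{Pen}=0$ and a value of $h$ no larger than at the corresponding pole. It therefore avoids the equator. For all sufficiently large $\gamma$, both defining inequalities are strict at the minimizers. We obtain two distinct local minimizers of (1), each with $\|\Phi\|\to1$. For a sufficiently large deterministic $\gamma$, they exist and satisfy $\frac12\le\|\Phi\|\le2$ with probability at least $1/2$.

Finally, $\min_{\mathbb S}F-\frac12\sum_k\|X_k\|_F^2$ is a finite concave function of $(B_1,B_2)$. Every global minimizer $\mathcal U$ gives it the supergradient $-\mathcal U$. The function is differentiable almost everywhere, and $(B_1,B_2)$ has a density. The global minimizer is therefore almost surely unique, so one of the two local minimizers is not global. ∎
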